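# Model Size Matters for Rejection: Why Ensembles Are Asymptotically Optimal in Selective Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier may decline to answer, and it is judged by its error rate on the inputs it accepts. Ensembles do this well, but they are several times larger than one model, and it has been unclear whether the extra size is needed. We settle this question in the minimax sense for finite model families. Suppose that the family has at most $e^C$ classifiers, the best of them has error at most $L$, there are $n$ training samples, and the learned selective classifier must be stored in $B$ nats. Let $m=\min\{B/C,\,n/C,\,1/L\}$. At every fixed coverage in $(0,1)$, as $m\to\infty$ with $\ln m=o(C)$, the minimax expected excess selective risk is

$$(1+o(1))\,\frac{C}{n\ln m}.$$

It is attained by an ensemble of independent Gibbs samples, trained on the same data, that answers only when its members agree. The lower bound covers every architecture, rejector and training method of size $B$. Without noise, one model already has the optimal order of classification error, but in the worst case no model of comparable size has the selective risk of a large ensemble. The upper bound comes from a general inequality: under a stability condition on training, a test sample fools all members no more often than a training sample fools one.

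## 1 Introduction

Selective classification gives up coverage in return for reliability [3, 4]. Deep Ensemble [2] is among the strongest methods for it. Ding, Cao and Luo [1] traced its advantage to *ambiguous* samples, on which the members diverge. Under three assumptions on the trained models, they proved that the ensemble has a lower selective risk than a member at all sufficiently small coverages.

Their experiments raise further questions. Each new member helps less than the last. Label noise erodes the advantage. Most strikingly, one wide network matched the accuracy of a four-member ensemble but had a much worse selective risk [1, Appendix D]. The last observation could reflect a poor choice of confidence score, to be fixed by a learned rejector [5, 6] or by distillation. It could also reflect a real cost of knowing when to reject.

We show that in the worst case the cost is real, and that an ensemble pays it at the optimal rate. Our results make no assumption about the diversity or calibration of the trained members.

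1. **Why the ensemble works (Theorem 1).** Suppose that adding a sample to the training set divides the odds of misclassifying it by at most $M$. Then the probability that $M$ members all err on a test sample is at most the expected training error of one member.
2. **How well it works (Theorem 2).** When the benchmark error and $C/n$ are small relative to $1/(M\ln^2M)$, a Gibbs ensemble has excess selective risk at most $C/(n\ln(M/2))$, plus an exponentially decaying term. The bound holds for any number of classes and extends to continuous parameters.
3. **Nothing of the same size works better (Theorem 3).** For finite families and fixed coverage, the minimax excess selective risk is asymptotically $C/(n\ln m)$ in the regime stated in the abstract.

The main step in the lower bound is an information inequality (Lemma 5). On a suitable family, a rejector of size $B$ is essentially limited to consulting about $B/C$ members, however its parameters are encoded.

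## 2 Related Work

**Ensembles that reject.** Rejection on a split vote goes back at least to Hellman [21]. Freund, Mansour and Schapire [8] analyze an exponentially weighted vote of a whole finite family. Their error bound is twice the best error plus a term of order nearly $n^{-1/2}$. Their view that such a vote is stable and can locate overfitting is the closest precursor of Theorem 1. Abe et al. [7] ask empirically whether one large model can replace an ensemble.

**Rates with rejection.** With noise and a fixed rejection cost below $1/2$, excess risk $O(C/n)$ is achievable [9, 10]. This order is optimal for fixed costs in $[1/4,1/2)$ [10].

Without noise, a logarithmic trade-off between mistakes and rejections is known in online learning [11]. Jiang [12] determines, up to constants, the noise-free minimax risk of every binary class at every rejection cost $c$. For coordinate functions, the gain from rejection is of order $\ln(1/c)$. Thus the order of our law for $L=0$ and $B=\infty$ is essentially known.

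These works do not restrict the size of the learned rule. To our knowledge, the dependence on size, the dependence on noise, the exact constant and the optimality of an ordinary independent ensemble are new.

**Techniques.** The upper bound uses leave-one-out symmetry [13], the stability of Gibbs sampling [20], and a PAC-Bayes argument [14] applied to pairs of classifiers [15]. The lower bound borrows the inner-product gadget from communication complexity [16], the Hellinger method from [17], and the use of strong data processing from [18]. We prove the versions that we need.

## 3 Problem Formulation

Logarithms are natural. Let $\mathcal D$ be a distribution of samples $z=(x,y)$ with $K\ge2$ possible labels. The training set $S$ consists of $n$ independent samples, $z$ is a fresh sample, and $S'$ is $S$ with $z$ appended.

**Selective risk.** A selective classifier $g$ maps $x$, possibly at random, to a label or to the rejection symbol $\bot$. Define

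$$\mathrm{cov}(g)=\Pr(g(x)\ne\bot),\qquad \mathrm{err}(g)=\Pr(g(x)\notin\{y,\bot\}),\qquad R(g)=\frac{\mathrm{err}(g)}{\mathrm{cov}(g)}.$$

For a target coverage $\phi\in(0,1)$, let $R_\phi(g)=R(g)$ if $\mathrm{cov}(g)\ge\phi$, and $R_\phi(g)=1$ otherwise. Surplus coverage can be removed by random rejection without changing $R$.

**Ensembles.** A model $\theta$ has predictive probabilities $\pi_\theta^k(x)$, loss $\ell_\theta(z)=1-\pi_\theta^y(x)$, and risk $L(\theta)=\mathbb E\,\ell_\theta(z)$. It is *hard* if its output is one-hot, in which case $\ell_\theta$ is the 0-1 loss. Any model can be made hard by keeping only its predicted label.

A training procedure maps $S$, regardless of its order, to a distribution $\rho_S$ over models. The members $\theta_1,\dots,\theta_M$ are independent draws from the same $\rho_S$. Deep Ensemble averages their probabilities, predicts the most probable label $f_E(x)$, and accepts if the averaged probability $\kappa_E(x)$ of that label is at least $t$. For hard models and $t=1$, it accepts exactly when all members agree. We call this classifier $g_E$.

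The *Gibbs procedure* with prior $P$ and inverse temperature $\beta$ is

$$\rho_S(d\theta)\propto\exp\Big(-\beta\sum_{z_i\in S}\ell_\theta(z_i)\Big)P(d\theta).$$

For a distribution $Q$ over models, write $L(Q)=\mathbb E_{\theta\sim Q}L(\theta)$ and $C_Q=\mathrm{KL}(Q\|P)$.

**Size.** Fix a family $\mathcal F$ of at most $e^C$ hard models, and let $L^*$ be their smallest risk under $\mathcal D$. A learning method has *size $B$* if its output always lies in a set of at most $e^B$ selective classifiers, chosen before the data are seen. This set may depend on $\mathcal F$ and is otherwise arbitrary. One member has size $C$, an ensemble has size $MC$, and a network with $b$ trainable bits has size $b\ln2$.

The minimax excess selective risk is

$$\mathcal E_\phi(n,C,B,L)=\sup_{|\mathcal F|\le e^C}\ \inf_{\text{methods of size }B}\ \sup_{\mathcal D:\,L^*\le L}\ \big(\mathbb E\,R_\phi(g)-L^*\big).$$

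We allow $B=\infty$ and $L=0$, with $1/0=\infty$.

## 4 Why the Ensemble Works

### 4.1 Unanimous Errors Are as Rare as Training Errors

Let

$$w=\mathbb E_{\theta\sim\rho_S}\ell_\theta(z),\qquad r=\mathbb E_{\theta\sim\rho_{S'}}\ell_\theta(z)$$

be a member's loss on $z$ before and after $z$ joins the training set.

**Definition 1.** A procedure is *$\Gamma$-stable* if $w(1-r)\le\Gamma\,r(1-w)$ for all $S$ and $z$.

**Lemma 1.** *The Gibbs procedure is $e^\beta$-stable. A procedure that is $\epsilon$-differentially private under the addition of one sample is $e^{2\epsilon}$-stable. Every $\Gamma$-stable procedure satisfies*

$$w^M\le\frac{r}{r+(M/\Gamma)(1-r)}.\tag{1}$$

For $\Gamma=M$, inequality (1) reads $w^M\le r$. If one additional training sample could correct the members on $z$, some of them must already be right there.

**Theorem 1.** *Let $M\ge2$ members be trained on $n$ samples by an $M$-stable procedure. Let $T$ be the expected average training loss of one member trained on $n+1$ samples. For every $\mathcal D$ and every $t\in(1-1/M,1]$,*

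$$\Pr\big(\kappa_E(x)\ge t,\ f_E(x)\ne y\big)\le\frac{T}{1-M(1-t)}.$$

*The rejection probability is at most $\mathbb EL(\theta_1)/(1-t)$ if $t<1$, and at most $M\,\mathbb EL(\theta_1)$ for hard models at $t=1$. For the Gibbs procedure with $\beta=\ln M$ and every $Q$,*

$$T\le L(Q)+\frac{C_Q}{(n+1)\ln M}.$$

The probabilities here include the training set and the members. Theorem 1 plays the role of [1, Lemma 1], with a property of the training procedure in place of a density assumption on the trained models.

### 4.2 The Selective Risk of the Gibbs Ensemble

Selective risk is a ratio, so rejecting correct predictions increases it. We must therefore also account for the rejections. In this subsection the models are hard, $M\ge6$, and the procedure is Gibbs with $\beta=\ln(M/2)$. Fix $Q$ and $\tau$ such that

$$6\Big(\beta L(Q)+\frac{C_Q}{n}\Big)\le\tau\le\frac1{32M\beta}.\tag{2}$$

**Lemma 2.** *The probability $\delta=\Pr(L(\theta_1)>\tau)$ is at most $\exp(-n\tau/(6\beta))$.*

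**Lemma 3.** *Let $\mathcal K=\mathbb E\,\mathrm{KL}(\rho_{S'}\|P)/(n+1)$. Then*

$$\mathbb E[2w(1-w)]\le8\,\mathbb E[r(1-r)]+8\mathcal K+2\delta.$$

Thus ambiguity on test samples is controlled by ambiguity on training samples. With $\Gamma=M/2$, inequality (1) has enough slack to pay for the latter.

**Theorem 2.** *Under (2), for every $\phi\le1-M\tau$,*

$$\mathbb E\,R_\phi(g_E)\le L(Q)+\frac{C_Q}{n\ln(M/2)}+(M+1)\,e^{-n\tau/(6\beta)}.$$

The coefficient of $L(Q)$ is exactly one, and there is no term of order $n^{-1/2}$.

## 5 No Method of the Same Size Works Better

### 5.1 A Family Whose Ambiguous Samples Are Hard to Recognize

Fix $\varepsilon\in(0,1/4)$, and let $d=\lfloor\varepsilon C/\ln2\rfloor$ and $V=\lfloor e^{(1-\varepsilon)C}\rfloor$. An input is $x=(u_v,c_v)_{v\le V}$, with $u_v\in\mathbb F_2^d\setminus\{0\}$ and $c_v\in\mathbb F_2$. Call two of the labels $0$ and $1$. The family consists of the $V2^d\le e^C$ classifiers

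$$f_{v,\sigma}(x)=\langle\sigma,u_v\rangle+c_v\pmod2,\qquad v\le V,\quad\sigma\in\mathbb F_2^d.$$

Draw *keys* $A_1,\dots,A_V\in\mathbb F_2^d$ and a *target* $J\le V$, all independently and uniformly. Given $p\in(0,1/2]$, $\mu\in(0,1]$ and $\eta\in[0,p]$, the distribution $\mathcal D_{A,J}$ generates a sample as follows.

- With probability $\mu$, the sample is *ambiguous* ($a=1$). Draw independent $\xi_v\sim\mathrm{Bernoulli}(p)$ and set $y=\xi_J$.
- Otherwise it is *definite* ($a=0$). Set $\xi=0$ and draw $y\sim\mathrm{Bernoulli}(\eta)$ independently.
- In both cases, draw the $u_v$ independently and uniformly, and set $c_v=\xi_v+\langle A_v,u_v\rangle$.

Then $f_{v,A_v}(x)=\xi_v$. The classifier $f_{J,A_J}$ errs only on definite samples, so $L^*\le(1-\mu)\eta$.

Let $W$ be the set of $v$ such that $\xi_v=y$ on every ambiguous training sample. Write $h$ for the binary entropy. The first lemma says that the training set does not identify the target.

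**Lemma 4.** *Suppose that $C\to\infty$, $n\mu h(p)=(1-3\varepsilon)C$ and $\ln(1/p)=o(C)$. Then $\zeta=\min\{1,(p|W|)^{-1/2}\}$ satisfies $\mathbb E\zeta\to0$.*

The learner will therefore err at rate about $p$ on ambiguous samples, and it would like to reject them. To recognize one, it must detect that some $\xi_v$ is nonzero. Reading $\xi_v$ takes the key $A_v$, which costs $d\ln2$ nats. The next lemma rules out substantial savings from storing hashes, partial keys or any other function of the keys.

**Lemma 5.** *Let $d\ge3$. Let $g$ be a random selective classifier with at most $e^B$ possible values, jointly distributed with $A$ in any way. Let $s_a$ be its acceptance probability on a fresh sample of type $a$, given $(g,A)$. Then*

$$\mathbb E|s_1-s_0|\le\sqrt{\frac{4p\,(B+\ln2)}{d\ln2-2}}.$$

The bound does not depend on $V$. This lets the keys be much shorter than $\ln V$, which is what yields the exact constant below.

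### 5.2 The Size Law

**Theorem 3.** *Fix $\phi\in(0,1)$ and let $m=\min\{B/C,\ n/C,\ 1/L\}$. Along any sequence of parameters with $m\to\infty$ and $\ln m=o(C)$,*

$$\mathcal E_\phi(n,C,B,L)=(1+o(1))\,\frac{C}{n\ln m}.$$

*The upper bound is attained by $g_E$ with the uniform prior, $M=\lfloor m/\ln^4m\rfloor$ and $\beta=\ln(M/2)$.*

The lower bound also holds for the family of $\lfloor e^C\rfloor$ coordinate functions on a Boolean cube. Indeed, the map $x\mapsto(f(x))_{f\in\mathcal F}$ turns a method for that family into a method of the same size for ours.

## 6 Further Properties of the Ensemble

### 6.1 The Ensemble Is Optimal for Its Size

**Corollary 1.** *Fix $\phi\in(0,1)$. Let $M\to\infty$ with $\ln M=o(C)$ and $M\ln^4M\le\min\{n/C,1/L\}$. The worst-case excess selective risk of the $M$-member Gibbs ensemble, with uniform prior and $\beta=\ln(M/2)$, is $(1+o(1))C/(n\ln M)$. No method of size $MC$ has a smaller leading term.*

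This follows from (A.5) below and Theorem 3 with $m=M$.

### 6.2 Accuracy Fits in One Model, but Selective Risk Does Not

**Corollary 2.** *For each $\phi\in(0,1)$ there is $m_0$ with the following property. If $k\ge m_0$, $C\ge m_0\ln k$ and $n\ge kC$, then*

$$\mathcal E_\phi(n,C,B,0)\ge\frac{C}{2n\ln k}\qquad\text{for all }B\le kC.$$

This is Theorem 3 with $m=k$, together with monotonicity in $B$.

Without noise and at full coverage, a single consistent model attains the minimax order $C/n$, and extra size can improve only the constant [19]. With rejection, every method of size $O(C)$ is still limited to order $C/n$, whereas the ensemble of Corollary 1 gains a factor of order $\ln M$. In the worst case, this gain cannot be distilled into a model comparable to one member.

### 6.3 The Effects of Ensemble Size and Noise

In the size-limited regime, halving the minimax excess risk requires squaring the number of members. The leading term stops improving once $B/C$ reaches $n/C$ or $1/L$. Noise therefore caps the useful size even when samples are plentiful. Both effects are qualitatively consistent with [1, Appendices D.1 and D.3].

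## 7 Conclusion

For finite families, we have determined the leading term of the minimax selective risk as a function of model size, sample size and noise. Agreement among independently trained members attains it.

The result has three limitations. It concerns the worst case, so it does not say that an ensemble beats its members on every distribution. The optimal members are exact Gibbs samples, and we do not prove that ordinary SGD is stable. Finally, the law is asymptotic, at fixed coverage, and measures complexity by description length. For classes such as halfspaces, rejection can gain only a constant factor [12].

## A Proofs

### A.1 Proof of Lemma 1

For the Gibbs procedure, let $Z=\mathbb E_{\rho_S}e^{-\beta\ell_\theta(z)}$. Since $0\le\ell_\theta\le1$,

$$r=\frac{\mathbb E_{\rho_S}[\ell_\theta e^{-\beta\ell_\theta}]}{Z}\ge\frac{e^{-\beta}w}{Z},\qquad 1-r=\frac{\mathbb E_{\rho_S}[(1-\ell_\theta)e^{-\beta\ell_\theta}]}{Z}\le\frac{1-w}{Z}.$$

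Hence $w(1-r)\le e^\beta r(1-w)$. For a private procedure, multiply $w\le e^\epsilon r$ by $1-r\le e^\epsilon(1-w)$.

Inequality (1) is trivial if $w=0$. Otherwise stability forces $r>0$, and Bernoulli's inequality gives

$$w^{-M}=\Big(1+\frac{1-w}{w}\Big)^M\ge1+\frac M\Gamma\cdot\frac{1-r}{r}.\qquad\square$$

### A.2 Proof of Theorem 1

The samples in $S'$ are exchangeable, so $\mathbb Er=T$. If the ensemble accepts a wrong label, then $\sum_j(1-\ell_{\theta_j}(z))\le M(1-t)$, and therefore

$$\prod_j\ell_{\theta_j}(z)\ge1-M(1-t).$$

Given $(S,z)$, this product has mean $w^M\le r$. Markov's inequality proves the first claim.

A rejection implies that the average loss of the members exceeds $1-t$. For hard models at $t=1$, it implies that some member errs. Markov's inequality and the union bound give the two rejection bounds.

Finally, the Gibbs distribution $\rho_{S'}$ minimizes the average training loss plus $\mathrm{KL}(\cdot\|P)/((n+1)\beta)$. Compare it with $Q$ and take expectations. With $\mathcal K$ defined as in Lemma 3, we get, for every $\beta>0$,

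$$\mathbb Er+\frac{\mathcal K}{\beta}\le L(Q)+\frac{C_Q}{(n+1)\beta}.\tag{A.1}$$

This proves the last claim. $\square$

### A.3 Proof of Lemma 2

Let $Z=\int\exp(-\beta\sum_i\ell_\theta(z_i))\,dP$, and let $Z_\tau$ be the same integral over $\{L(\theta)>\tau\}$. Since $e^{-\beta}\le1/3$,

$$\mathbb EZ_\tau\le\big(1-(1-e^{-\beta})\tau\big)^n\le e^{-2n\tau/3}.$$

The variational principle gives $\ln Z\ge-\beta\sum_i\mathbb E_Q\ell_\theta(z_i)-C_Q$. Using $e^s\le1+2s$ on $[0,1]$, we obtain

$$\mathbb EZ^{-1/\beta}\le\exp\big(C_Q/\beta+2nL(Q)\big).$$

As $Z_\tau/Z\le1$, Hölder's inequality yields

$$\begin{aligned}\delta=\mathbb E\frac{Z_\tau}{Z}&\le\mathbb E\Big(\frac{Z_\tau}{Z}\Big)^{\frac1{1+\beta}}\le(\mathbb EZ_\tau)^{\frac1{1+\beta}}\big(\mathbb EZ^{-1/\beta}\big)^{\frac\beta{1+\beta}}\\&\le\exp\Big(-\frac{2n\tau/3-C_Q-2\beta nL(Q)}{1+\beta}\Big).\end{aligned}$$

By (2), the numerator is at least $n\tau/3$. Also $1+\beta\le2\beta$. $\square$

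### A.4 Proof of Lemma 3

Let $\Delta(\theta,\theta')$ be the probability that exactly one of $\theta,\theta'$ errs on a fresh sample, and let $\hat\Delta$ be its frequency in $S'$. Write $\Delta(\rho)$ and $\hat\Delta(\rho)$ for their means under $\rho\otimes\rho$. By definition and exchangeability,

$$\mathbb E\Delta(\rho_S)=\mathbb E[2w(1-w)],\qquad\mathbb E\hat\Delta(\rho_{S'})=\mathbb E[2r(1-r)].$$

Firstly, we compare $\rho_S$ with $\rho_{S'}$. The density of $\rho_{S'}$ with respect to $\rho_S$ is at least $1-\ell_\theta(z)$. If $L(\theta),L(\theta')\le\tau$, then

$$\mathbb E_z\big[(1-\ell_\theta(z))(1-\ell_{\theta'}(z))\big]\ge1-2\tau\ge\tfrac12.$$

The remaining pairs have expected mass at most $2\delta$. Hence

$$\mathbb E\Delta(\rho_{S'})\ge\tfrac12\big(\mathbb E\Delta(\rho_S)-2\delta\big).\tag{A.2}$$

Secondly, for a fixed pair of models,

$$\mathbb Ee^{(n+1)(\Delta/2-\hat\Delta)}=\big[e^{\Delta/2}\big(1-(1-e^{-1})\Delta\big)\big]^{n+1}\le1.$$

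Apply the Donsker–Varadhan inequality with prior $P\otimes P$ and posterior $\rho_{S'}\otimes\rho_{S'}$, followed by Jensen's inequality. This gives

$$\tfrac12\mathbb E\Delta(\rho_{S'})\le\mathbb E\hat\Delta(\rho_{S'})+2\mathcal K.$$

Combining this with (A.2) proves the lemma. $\square$

### A.5 Proof of Theorem 2

Let $\lambda=1/(16M\beta)$, $s=\mathbb E[r(1-r)]$ and $\mathrm{rej}=1-\mathrm{cov}$.

**Step 1.** We bound $\mathbb E[\mathrm{err}(g_E)+\lambda\,\mathrm{rej}(g_E)]$. Charge $1$ for an accepted error and $\lambda$ for a rejection. The charge is at most $1$ if all members err, $0$ if none errs, and $\lambda$ otherwise. Given $(S,z)$, the last event has probability at most $2Mw(1-w)$, since some member's loss must differ from that of the first.

By (1) with $\Gamma=M/2$,

$$w^M\le\frac r{2-r}\le r-\frac{r(1-r)}2.$$

Using Lemma 3, $\beta\ge1$ and (A.1), we obtain

$$\begin{aligned}\mathbb E[\mathrm{err}(g_E)+\lambda\,\mathrm{rej}(g_E)]&\le\mathbb Er-\frac s2+\frac{8s+8\mathcal K+2\delta}{16\beta}\\&\le\mathbb Er+\frac{\mathcal K}\beta+\delta\le L(Q)+\frac{C_Q}{n\beta}+\delta.\end{aligned}$$

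**Step 2.** We pass to the selective risk. With probability at least $1-M\delta$, every member has risk at most $\tau$. On this event, $\mathrm{err}(g_E)\le\tau$ and $\mathrm{rej}(g_E)\le M\tau\le1/2$. Therefore $\mathrm{cov}(g_E)\ge\phi$ and $R(g_E)\le2\tau\le\lambda$, so

$$R_\phi(g_E)=\mathrm{err}(g_E)+R(g_E)\,\mathrm{rej}(g_E)\le\mathrm{err}(g_E)+\lambda\,\mathrm{rej}(g_E).$$

Outside this event, $R_\phi\le1$. Step 1 and Lemma 2 complete the proof. $\square$

### A.6 Proof of Lemma 4

Condition on $J$ and on the types and labels of the training samples. Each $v\ne J$ then belongs to $W$ independently with probability

$$q=\prod_{i:\,a_i=1}p^{y_i}(1-p)^{1-y_i}.$$

Unconditionally, $-\ln q$ is a sum of $n$ independent variables in $[0,\ln(1/p)]$. Its mean is $(1-3\varepsilon)C$, so its variance is at most $C\ln(1/p)$. By Chebyshev's inequality,

$$\Pr\big(q<e^{-(1-2\varepsilon)C}\big)\le\frac{\ln(1/p)}{\varepsilon^2C}\to0.$$

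Given $q$, the variable $|W|-1$ is binomial with parameters $V-1$ and $q$. Thus $\mathbb E[1/|W|\mid q]\le1/(Vq)$. When $q\ge e^{-(1-2\varepsilon)C}$, it follows that

$$\mathbb E[\zeta^2\mid q]\le2e^{-\varepsilon C}/p\to0.$$

Since $\zeta\le1$, the lemma follows. $\square$

### A.7 Proof of Lemma 5

Let $G$ consist of $g$ and a bit indicating whether $s_0\ge s_1$. Its entropy is at most $B+\ln2$. Draw fresh $u$ and $\xi$ as for an ambiguous sample, independently of $(A,G)$, and put $Y_v=\langle A_v,u_v\rangle$. The vector $Y$ is uniform on $\mathbb F_2^V$ and independent of $u$. A definite input is $(u,Y)$, and an ambiguous input is $(u,Y+\xi)$.

Consider the test function equal to the acceptance probability of $g$ if $s_0\ge s_1$, and to its rejection probability otherwise. It takes values in $[0,1]$, so

$$\mathbb E|s_1-s_0|\le D:=\mathrm{TV}\big((G,u,Y),\ (G,u,Y+\xi)\big).$$

Define

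$$i_v=I(Y_v;G\mid u,Y_{-v}),\qquad j_v=I(A_v;G\mid u,Y).$$

**Step 1.** We prove

$$D^2\le4p\sum_vi_v.\tag{A.3}$$

Let $F_u(b)$ be the vector of square roots of the conditional probabilities of $G$ given $u$ and $Y=b$. Total variation is convex, and $\mathrm{TV}(P_1,P_2)\le\|\sqrt{P_1}-\sqrt{P_2}\|_2$. Hence

$$D^2\le\mathbb E\|F_u(Y)-F_u(Y+\xi)\|_2^2.$$

Fix $u$ and expand $F_u$ in the Fourier basis of $\mathbb F_2^V$. Then

$$\begin{aligned}\mathbb E\|F_u(Y)-F_u(Y+\xi)\|_2^2&=2\sum_{U\subseteq\{1,\dots,V\}}\big(1-(1-2p)^{|U|}\big)\|\hat F_u(U)\|_2^2\\&\le4p\sum_U|U|\,\|\hat F_u(U)\|_2^2\\&=p\sum_v\mathbb E\|F_u(Y)-F_u(Y+e_v)\|_2^2.\end{aligned}$$

Relative entropy dominates the squared distance between square roots. With $\bar P=(P_1+P_2)/2$, this gives

$$\|\sqrt{P_1}-\sqrt{P_2}\|_2^2\le2\,\mathrm{KL}(P_1\|\bar P)+2\,\mathrm{KL}(P_2\|\bar P).$$

Apply this to the two conditional laws of $G$ that differ only in $Y_v$. The expectation of the right side is $4i_v$, which proves (A.3).

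**Step 2.** We prove

$$i_v\le\frac{j_v}{d\ln2-2}.\tag{A.4}$$

Let $N=2^d$ and $O=(G,u_{-v},Y_{-v})$. Let $\nu$ be the law of $A_v$ given $O$, and let $\psi=N\nu$ be its density with respect to the uniform distribution.

The vector $u_v$ is independent of $(A_v,O)$. Given $(O,u_v)$, the bit $Y_v$ therefore has bias

$$\hat\nu(u_v)=\sum_\sigma\nu(\sigma)(-1)^{\langle\sigma,u_v\rangle}.$$

Its relative entropy from a fair bit is at most $\hat\nu(u_v)^2$. By Parseval's identity,

$$i_v\le\mathbb E\,\hat\nu(u_v)^2=\frac1{N-1}\,\mathbb E\Big[\frac1N\sum_\sigma(\psi(\sigma)-1)^2\Big].$$

The ratio

$$\frac{t\ln t-t+1}{(t-1)^2}=\int_0^1\frac{1-s}{1+s(t-1)}\,ds$$

decreases in $t$. At $t=N$ it is at least $(\ln N-1)/(N-1)$. Since $0\le\psi\le N$, we obtain

$$i_v\le\frac{\mathbb E\,\mathrm{KL}(\nu\|\mathrm{uniform})}{\ln N-1}=\frac{I(A_v;O)}{\ln N-1}.$$

Now $A_v$ is independent of $(u_{-v},Y_{-v})$, and $Y_v$ is a function of $(A_v,u_v)$. The chain rule gives

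$$I(A_v;O)=I(A_v;G\mid u,Y_{-v})=i_v+j_v.$$

Rearranging proves (A.4).

**Step 3.** The keys remain independent given $(u,Y)$. Consequently,

$$\sum_vj_v\le I(A;G\mid u,Y)\le B+\ln2.$$

Together with (A.3) and (A.4), this proves the lemma. $\square$

### A.8 Proof of Theorem 3

**Step 1.** We prove the upper bound. Suppose that $M\to\infty$, $C\ge1$ and $M\ln^4M\le\min\{n/C,1/L\}$. Apply Theorem 2 with the uniform prior, $Q$ concentrated on a best model, and $\tau=1/(32M\beta)$. For large $M$, condition (2) holds and $1-M\tau\ge\phi$.

Write $n/C=kM\ln^4M$ with $k\ge1$. The last term in Theorem 2, divided by $C/(n\ln M)$, is at most

$$(M+1)\,kM\ln^5M\cdot\exp\big(-k\ln^2M/192\big).$$

This tends to zero uniformly in $k\ge1$. Hence, uniformly over $\mathcal F$ and over $\mathcal D$ with $L^*\le L$,

$$\mathbb ER_\phi(g_E)-L^*\le(1+o(1))\frac{C}{n\ln M}.\tag{A.5}$$

The choice $M=\lfloor m/\ln^4m\rfloor$ meets these conditions and satisfies $MC\le B$ and $\ln M\sim\ln m$.

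**Step 2.** We choose the parameters for the lower bound. Use the construction of Section 5.1 with $\varepsilon$ fixed. Let $p_1<1/2$ solve $nh(p_1)=(1-3\varepsilon)C$, and set

$$p=\max\{p_1,\ m^{-1-\varepsilon}\},\qquad\mu=\frac{(1-3\varepsilon)C}{nh(p)}\le1.$$

Then $p\to0$ and $\ln(1/p)=o(C)$, so Lemma 4 applies. Since $h(p)\le p\ln(e/p)$,

$$\mu p\ge\frac{(1-3\varepsilon)C}{n\,\big(1+(1+\varepsilon)\ln m\big)}.\tag{A.6}$$

If $p>p_1$, then $(1-3\varepsilon)C/n<h(m^{-1-\varepsilon})=o(1/m)$, so $m\ne n/C$ for large $m$. One of the following cases therefore applies.

- **(i)** $p=p_1$. Here $\mu=1$, and we set $\eta=0$.
- **(ii)** $p=m^{-1-\varepsilon}$ and $m=1/L$. We set $\eta=p$, which is at most $L$.
- **(iii)** $p=m^{-1-\varepsilon}$ and $m=B/C$. We set $\eta=0$.

In every case, $L^*\le(1-\mu)\eta\le L$.

**Step 3.** We bound the conditional risk of an arbitrary method of size $B$. Let $\mathcal O$ consist of $A$, the training set with its types, and the method's random seed. The law of the inputs and types does not depend on $J$. Thus, given $\mathcal O$, the target is uniform on $W$, while $g$, $s_0$, $s_1$ and

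$$\mathrm{cov}(g)=\mu s_1+(1-\mu)s_0$$

are fixed.

On a fresh ambiguous sample, averaging over $J$ makes the label equal to $1$ with probability $\bar\xi=|W|^{-1}\sum_{v\in W}\xi_v$. Any answer is therefore wrong with probability at least

$$\min\{\bar\xi,1-\bar\xi\}\ge p-|\bar\xi-p|.$$

Moreover, $\mathbb E[|\bar\xi-p|\mid\mathcal O]\le\sqrt{p/|W|}$. The probability of an accepted error on an ambiguous sample is also nonnegative, so it is at least $p(s_1-\zeta)$. On a definite sample it is at least $\eta s_0$.

When $\mathrm{cov}(g)\ge\phi$, it follows that

$$\mathbb E[R_\phi(g)\mid\mathcal O]\ge\frac{\mu ps_1+(1-\mu)\eta s_0}{\mathrm{cov}(g)}-\frac{\mu p\,\zeta}{\phi}.$$

In cases (i) and (ii), the first fraction equals $p=(1-\mu)\eta+\mu p$. In case (iii), it is at least $\mu p(1-|s_1-s_0|/\phi)$, because $\mathrm{cov}(g)-s_1\le|s_1-s_0|$.

Let $\chi=|s_1-s_0|$ in case (iii) and $\chi=0$ otherwise. In all cases,

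$$\mathbb E[R_\phi(g)\mid\mathcal O]\ge(1-\mu)\eta+\mu p\Big(1-\frac{\zeta+\chi}{\phi}\Big).\tag{A.7}$$

This also holds when $\mathrm{cov}(g)<\phi$, since the left side is then $1$.

**Step 4.** We average. Lemma 4 gives $\mathbb E\zeta\to0$. In case (iii), Lemma 5 gives

$$(\mathbb E\chi)^2\le\frac{4m^{-1-\varepsilon}(mC+\ln2)}{\varepsilon C-3}\to0.$$

Both estimates are uniform over methods. By (A.7) and $L^*\le(1-\mu)\eta$, the excess selective risk averaged over $(A,J)$ is at least $(1-o(1))\mu p$. Some $\mathcal D_{A,J}$ attains at least this average. By (A.6),

$$\liminf\frac{n\ln m}{C}\,\mathcal E_\phi(n,C,B,L)\ge\frac{1-3\varepsilon}{1+\varepsilon}.$$

Letting $\varepsilon\downarrow0$ completes the proof. $\square$

## References

[1] Q. Ding, Y. Cao, and P. Luo. Top-ambiguity samples matter: Understanding why deep ensemble works in selective classification. *NeurIPS*, 2023.

[2] B. Lakshminarayanan, A. Pritzel, and C. Blundell. Simple and scalable predictive uncertainty estimation using deep ensembles. *NeurIPS*, 2017.

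[3] C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 1970.

[4] R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 2010.

[5] Y. Geifman and R. El-Yaniv. SelectiveNet: A deep neural network with an integrated reject option. *ICML*, 2019.

[6] Z. Liu, Z. Wang, P. P. Liang, R. Salakhutdinov, L.-P. Morency, and M. Ueda. Deep gamblers: Learning to abstain with portfolio theory. *NeurIPS*, 2019.

[7] T. Abe, E. K. Buchanan, G. Pleiss, R. Zemel, and J. P. Cunningham. Deep ensembles work, but are they necessary? *NeurIPS*, 2022.

[8] Y. Freund, Y. Mansour, and R. E. Schapire. Generalization bounds for averaged classifiers. *Annals of Statistics*, 2004.

[9] O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. arXiv:1910.12756.

[10] G. Neu and N. Zhivotovskiy. Fast rates for online prediction with abstention. *COLT*, 2020.

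[11] A. Sayedi, M. Zadimoghaddam, and A. Blum. Trading off mistakes and don't-know predictions. *NeurIPS*, 2010.

[12] Y. Jiang. Answer or abstain: The sample cost of a confidence threshold. arXiv:2611.40653, 2026.

[13] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.

[14] O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS, 2007.

[15] A. Lacasse, F. Laviolette, M. Marchand, P. Germain, and N. Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. *NeurIPS*, 2006.

[16] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 2016.

[17] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.

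[18] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

[19] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[20] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[21] M. E. Hellman. The nearest neighbor classification rule with a reject option. *IEEE Transactions on Systems Science and Cybernetics*, 1970.
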